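# TIME-CONSISTENT AVaR CONSTRAINTS REDUCE TO STOP-LOSS RULES, UP TO A LOGARITHMIC ERROR, IN CONVEX PROGRAMS WITH INDEPENDENT BOUNDED SHOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of an expected value under a constraint on the recursive, time-consistent extension of average value-at-risk (AVaR). The program is convex and driven by independent, finitely supported shocks that do not restrict the feasible decisions. Each shock changes the financial values by at most $D$, and the values are bounded by $MD$. For a fixed AVaR level, we show that the efficient frontier lies within $O(D\log M)$, in both coordinates, of the frontier of a problem with one ordinary AVaR constraint. That constraint has level $1/M$ and applies to the running minimum of the best risk-adjusted value that can still be secured. The order of the error is sharp in both coordinates. It follows that a risk-neutral program and a stop-loss rule solve the $T$-period problem up to $O(D\log(MT))$ in the mean and in the risk threshold. We also treat stationary programs with a concave Lipschitz cash flow and a compact state set in which every state can be reached in one step. For the accumulated cash flow, a threshold at distance $b\le1$ from the largest feasible one then costs only $O(1+\log(1/b))$ in the mean, uniformly in $T$.

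**Key words.** multistage stochastic programming, average value-at-risk, time consistency, mean-risk optimization, stop-loss policy

**AMS subject classifications.** 90C15, 90C39, 91G70

## 1. Introduction.

Let a decision maker control a process of financial values over $T$ periods. We count gains as positive, so that large risk-adjusted values are preferred. Applying AVaR at level $\alpha$ backward in time, one period after another, gives a time-consistent risk-adjusted value $R_0$ [1, 19]. Densing [9] showed that the mean-risk problem "maximize an expected value subject to $R_0\ge\rho$" has a linear risk constraint on a scenario tree. That work leaves two difficulties.

The first is to say what the constraint means in terms of ordinary AVaR. For final values, $R_0$ is bounded below by AVaR at the exponentially small level $\alpha^T$ [9, Prop. 6.2], and a bound in the opposite direction is described there as desirable. Comparisons of the functionals are studied in [14, 21]. They meet known obstacles: time consistency is incompatible with dependence on the final law alone, except in special cases [16] (see also [2]), and in continuous time it forces a value more conservative than AVaR to be the worst case [8, 11].

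The second difficulty is computational. The tree grows exponentially with $T$, and so do the conic formulations in [20]. Chow and Pavone [6] obtained a Bellman equation with a risk budget as an additional state. Each of its steps must distribute the budget jointly over all outcomes of the next period. Kováčová and Rudloff [15] propagate entire efficient frontiers, which corresponds to a weight on risk that moves with time and state. Chow and Pavone ask how the Bellman step can be carried out efficiently, and how the optimal values under time-consistent and time-inconsistent constraints are related [6, sect. VI].

We address both difficulties by comparing optimization problems instead of functionals. Consider a convex program with independent shocks that do not restrict the decisions. Assume that each shock has influence at most $D$ and that the values are bounded by $MD$ (Assumption 2.1). Let $W_t$ be the largest risk-adjusted value that can still be secured after the decision at time $t$. Denote by $V(\rho)$ the optimal mean under the constraint $R_0\ge\rho$, and by $S(\rho)$ the optimal mean under the single-period constraint
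$$\mathrm{AVaR}^{1/M}\Big[\min_{0\le t\le T}W_t\Big]\ge\rho .$$
Our main result (Theorem 5.1) gives, for every $\rho$,
$$S(\rho+D)-2D\ \le\ V(\rho)\ \le\ S(\rho-\Delta)+\Delta,\qquad \Delta=O_\alpha(D\log M). \tag{1.1}$$
The error has no other dependence on the horizon, the dimension, or the tree. For sums of bounded cash flows it is logarithmic in $T$, while the frontier itself can have size proportional to $T$. The constants are small: for $\alpha=0.05$ and $M=10^4$ we can take $\Delta=8.5D$.

The left inequality in (1.1) comes from a stop-loss rule: follow a plan until it would take $W_t$ below a fixed floor, and minimize risk from then on. Such rules are known from safe play in games [4, 12]. For a worst-case constraint, keeping the securable value above the threshold is exactly equivalent to the constraint [5]. The new part is the right inequality. An AVaR constraint allows large losses in some nodes to be offset by gains in others, and optimal policies do use this freedom. We show that giving it up costs only a logarithmic amount. The recursion remains in the definition of $W_t$, but there it is an ordinary dynamic program with one objective.

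Section 2 defines the problem, and section 3 treats stop-loss policies. Section 4 contains the main argument, which shows that reoptimizing one fixed utility of mean and risk in every period loses little. The argument uses a moving multiplier, as in [15, 17], and was motivated by entropy bounds for reputation games [13]. Section 5 proves (1.1) and gives a risk-neutral formulation. Section 6 shows that the logarithm, the small level, and convexity are needed.

Section 7 concerns stationary storage problems with a concave Lipschitz cash flow, in which the state can be reset within one period. There, every threshold at a fixed distance below the largest feasible one has a price that is bounded in $T$. The construction is related to portfolio insurance [3] and to online learning with a guarantee against one benchmark [7, 10].

The scenario space is finite throughout, and all nodes have positive probability. We write $\mathbb E_t$ for the conditional expectation at time $t$ and $x^+=\max(x,0)$. Relations between random variables hold in every node. An infeasible maximization problem has value $-\infty$.

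## 2. Mean-risk problems and fallback values.

In this section, we define the programs and the process $W_t$. The filtration $(\mathcal F_t)_{t=0,\dots,T}$ is generated by shocks $\xi_1,\dots,\xi_T$, with $\mathcal F_0$ trivial. A finite-dimensional decision $y_t$ is taken at each time $t$. The financial value $X_t$ is a function of $y_0,\dots,y_t$ and $\xi_1,\dots,\xi_t$. The objective $G$ is a function of all decisions and shocks.

ASSUMPTION 2.1.

(i) *The shocks are independent and have finite supports.*

(ii) *The sequence $(y_0,\dots,y_T)$ must lie in a nonempty compact convex set $\mathcal Y$ that does not depend on the shocks. The functions $G,X_0,\dots,X_T$ are continuous and concave in the decisions.*

(iii) *There are $D>0$ and $M\ge2$ such that $|G|\le MD$ and $|X_t|\le MD$ for all $t$. If one shock is changed while the decisions and the other shocks are fixed, then $G$ and every $X_t$ change by at most $D$.*

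For example, let $y_t$ be a vector of reservoir levels, and let $X_t=\sum_{s\le t}f_s(y_{s-1},y_s,\xi_s)$. Here $f_s$ is the optimal value of a linear program with complete recourse and a random right-hand side, such as dispatch with spill and penalized deficit. Then $D$ is a bound on the value of one period's variation in inflow, whatever the size of the reservoirs. Stable autoregressive inflows are covered by taking the innovations as shocks.

A *policy* $y$ is an adapted decision sequence with values in $\mathcal Y$. For $\alpha\in(0,1)$, let
$$\mathrm{AVaR}_t^\alpha[Z]=\min\{\mathbb E_t[HZ]:\ \mathbb E_t[H]=1,\ 0\le H\le1/\alpha\}, \tag{2.1}$$
and put $\mathrm{AVaR}^\alpha=\mathrm{AVaR}^\alpha_0$. This mapping is monotone, concave, positively homogeneous, and translation equivariant. For $\beta\in(0,1)$ we use two standard facts [18]:
$$\mathrm{AVaR}^\beta[Z]\ge\sigma\ \Longrightarrow\ \mathbb P[Z<\sigma]<\beta, \tag{2.2}$$
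$$\mathrm{AVaR}^\beta[Z]\ge q-\beta^{-1}\mathbb E[(q-Z)^+]\quad\text{for all }q\in\mathbb R. \tag{2.3}$$
The first follows by conditioning on $\{Z<\sigma\}$, and the second from $Z\ge q-(q-Z)^+$.

DEFINITION 2.2 (risk-adjusted process [1, 9]). *The risk-adjusted process of a policy is*
$$R_T=X_T,\qquad R_t=\min\big(X_t,\ \mathrm{AVaR}^\alpha_t[R_{t+1}]\big),\quad t<T. \tag{2.4}$$

Risk measurement for the final value alone is the special case $X_t=MD$ for $t<T$. The mean-risk problem is
$$V(\rho)=\max\{\mathbb E[G]:\ R_0\ge\rho\}, \tag{2.5}$$
where the maximum is over policies. Its largest feasible threshold is $\rho^*=\max R_0$. A superscript indicates the policy when necessary.

Fix a node at time $t$ and decisions $y_0,\dots,y_{t-1}$ that can be completed to a point of $\mathcal Y$. A *continuation* assigns decisions to this node and its descendants so that every resulting path lies in $\mathcal Y$. The continuations form a nonempty compact convex set. On this set, $\mathbb E_t[G]$ and $R_t$ are continuous and concave. Hence the *attainable set*
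$$K=\{(m,r):\ m\le\mathbb E_t[G]\text{ and }r\le R_t\text{ for some continuation}\}$$
is convex.

DEFINITION 2.3 (fallback value). *Given a policy $y$ and a node at time $t$, the fallback value $W_t$ is the maximum of $R_t$ over the continuations of $y_0,\dots,y_{t-1}$ whose first decision is $y_t$. Its running minimum is $\underline W=\min_{0\le t\le T}W_t$.*

We have $-MD\le R_t\le W_t\le X_t$ and $W_0\le\rho^*$. As a function of $y_0,\dots,y_t$, the fallback value is concave and upper semicontinuous, because it is a partial maximum over a compact convex set. By monotonicity, it satisfies the usual risk-averse Bellman equation (compare [19]):
$$W_T=X_T,\qquad W_t=\min\Big(X_t,\ \mathrm{AVaR}_t^\alpha\big[\max_{y_{t+1}}W_{t+1}\big]\Big). \tag{2.6}$$
Neither $G$ nor $\rho$ enters this equation.

LEMMA 2.4 (siblings). *Fix a node at time $t<T$ and the decisions up to and including time $t$.*

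(i) *If $K$ and $K'$ are the attainable sets of two children and $(m,r)\in K$, then $(m-D,r-D)\in K'$.*

(ii) *Every child has a continuation with $R_{t+1}\ge W_t-D$.*

*Proof.* By independence, the two subtrees have the same transition probabilities. A continuation in one can be copied to the other, because $\mathcal Y$ does not depend on the shocks. On corresponding paths, $G$ and all $X_s$ differ by at most $D$. Monotonicity and translation equivariance in (2.4) give (i).

For (ii), take a continuation that attains $W_t$. By (2.4), it has $R_{t+1}\ge W_t$ in at least one child. Now apply (i). ∎

## 3. Stop-loss policies.

In this section, we turn a policy whose fallback value is rarely low into one that satisfies the time-consistent constraint.

DEFINITION 3.1 (stop-loss policy). *Let $y$ be a policy and $\sigma\in\mathbb R$. Let $\tau$ be the first time with $W^y_\tau<\sigma$, and put $\tau=\infty$ if there is none. The stop-loss policy $y^\sigma$ follows $y$ before $\tau$. At time $\tau$ it discards $y_\tau$ and from then on follows a continuation that maximizes $R_\tau$.*

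The value $W^y_t$ is known when the decision $y_t$ is proposed, so $y^\sigma$ is adapted.

PROPOSITION 3.2. *Under Assumption 2.1,*
$$R_0^{y^\sigma}\ge\min(\sigma-D,\rho^*),\qquad \mathbb E[G^{y^\sigma}]\ge\mathbb E[G^y]-2MD\,\mathbb P[\underline W^y<\sigma].$$

*Proof.* The policies agree on $\{\underline W^y\ge\sigma\}$, which gives the second inequality. If $\tau=0$, then $R_0^{y^\sigma}=\rho^*$.

Otherwise, we show by backward induction that $R_t^{y^\sigma}\ge\sigma-D$ on $\{\tau\ge t\}$. On $\{\tau=t\}$ we have $W^y_{t-1}\ge\sigma$, and Lemma 2.4(ii) applies. On $\{\tau>t\}$ we have $X_t\ge W_t^y\ge\sigma$. If $t<T$, every child of such a node lies in $\{\tau\ge t+1\}$, and the claim follows from (2.4). ∎

## 4. Reoptimization with a fixed utility.

In this section, we prove the converse: every point of the frontier is almost attained by a policy whose fallback value is rarely low. An optimal policy of (2.5) need not have this property (Example 6.2), so we construct another one. Put
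$$c=\frac{1+\alpha}{(1-\alpha)\ln(1/\alpha)},\qquad \ell=cD\Big(1+\ln\Big(1+\frac{4M}{c}\Big)\Big), \tag{4.1}$$
and define
$$\psi(h)=c(h-1)\ln h,\qquad \varphi(r)=\min_{h>0}\{hr+\psi(h)\}. \tag{4.2}$$

DEFINITION 4.1 (rolling policy). *Fix $\rho$. In each node, given the decisions already taken, choose a continuation that maximizes*
$$\mathbb E_t[G]+D\,\varphi\big((R_t-\rho)/D\big). \tag{4.3}$$
*The rolling policy $\hat y$ carries out only the first decision of that continuation.*

The criterion (4.3) is the same at all times. It is not time consistent, and a plan is in general abandoned after one period. Nevertheless, the total loss from this is small.

THEOREM 4.2. *Let Assumption 2.1 hold, and let $-MD\le\rho\le\rho^*$. Then*
$$\mathbb E[G^{\hat y}]\ge V(\rho)-\ell,\qquad \mathbb P\big[\underline W^{\hat y}\le\rho-\ell-x\big]\le e^{-x/(cD)}\quad\text{for all }x\ge0. \tag{4.4}$$

The proof needs some properties of $\varphi$ and a stability lemma. The function $\psi$ is strictly convex and nonnegative. The minimizer $h$ in (4.2) is determined by the first of the equations
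$$r=c\Big(\frac1h-1-\ln h\Big),\qquad \varphi(r)=c(1-h-\ln h),\qquad \varphi'(r)=h, \tag{4.5}$$
and the other two follow from it. Thus $\varphi$ is differentiable, increasing, and concave, with $\varphi(0)=0$. For $x\ge0$,
$$\varphi(x)\le x,\qquad \varphi(x)\le c\big(1+\ln(1+x/c)\big),\qquad \varphi(-x)\le-c\big(e^{x/c-1}-1\big). \tag{4.6}$$
For the first two bounds, insert $h=1$ and $h=(1+x/c)^{-1}$ in (4.2). For the third, (4.5) gives $h\ge1$ and $x/c\le1+\ln h$. Therefore $\varphi(-x)\le c(1-h)\le c(1-e^{x/c-1})$.

LEMMA 4.3 (stability of the marginal rate). *Let $K,K'\subset\mathbb R^2$ be convex, with $K-(1,1)\subset K'$ and $K'-(1,1)\subset K$. Let $(m,r)$ and $(m',r')$ maximize the function $(u,v)\mapsto u+\varphi(v-\rho)$ on $K$ and $K'$, respectively. Put $h=\varphi'(r-\rho)$ and $h'=\varphi'(r'-\rho)$. Then $\alpha\le h/h'\le1/\alpha$.*

*Proof.* By first-order optimality, $(m,r)$ maximizes $u+hv$ on $K$, and $(m',r')$ maximizes $u+h'v$ on $K'$. Consequently,
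$$m'-1+h(r'-1)\le m+hr,\qquad m-1+h'(r-1)\le m'+h'r'.$$
Adding these inequalities gives
$$(h-h')(r'-r)\le2+h+h'. \tag{4.7}$$

Suppose that $q=h/h'>1/\alpha$. By (4.5), the left side of (4.7) equals
$$c\,\frac{(q-1)^2}{q}+c\,h'(q-1)\ln q. \tag{4.8}$$
The function $\omega(q)=\frac{q-1}{q+1}\ln q$ is strictly increasing for $q>1$, and $c\,\omega(1/\alpha)=1$. Hence $c\,\omega(q)>1$, so the second term of (4.8) exceeds $h'(q+1)=h+h'$.

The inequality $\ln q\le(q^2-1)/(2q)$ for $q\ge1$ gives $(q-1)^2/q\ge2\omega(q)$. So the first term of (4.8) exceeds $2$. This contradicts (4.7). The other bound follows by symmetry. ∎

*Proof* (Theorem 4.2). Dividing all values by $D$, we may assume $D=1$. Let $(m_t,r_t)$ be the values of $(\mathbb E_t[G],R_t)$ under the continuation chosen at time $t$ along $\hat y$. Put
$$\Psi_t=m_t+\varphi(r_t-\rho),\qquad h_t=\varphi'(r_t-\rho).$$
The chosen continuation starts with $\hat y_t$, so $r_t\le W_t^{\hat y}$. An optimal policy of (2.5) is a candidate at time zero, so $\Psi_0\ge V(\rho)$.

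*Step 1. We show that $(\Psi_t)$ is a submartingale.* Fix a node at time $t<T$, and put $\bar h=\mathbb E_t[h_{t+1}]$. By Lemmas 2.4(i) and 4.3, the values of $h_{t+1}$ in any two children differ by a factor of at most $1/\alpha$. Hence $H=h_{t+1}/\bar h$ is feasible in (2.1).

Let $(\tilde m,\tilde r)$ be the values of $(\mathbb E_{t+1}[G],R_{t+1})$ under the continuation chosen at time $t$. Then $m_t=\mathbb E_t[\tilde m]$ and
$$r_t\le\mathrm{AVaR}^\alpha_t[\tilde r]\le\mathbb E_t[h_{t+1}\tilde r]/\bar h. \tag{4.9}$$
In each child, $(\tilde m,\tilde r)$ belongs to the attainable set. First-order optimality of the new choice therefore gives
$$\tilde m+h_{t+1}\tilde r\le m_{t+1}+h_{t+1}r_{t+1}. \tag{4.10}$$
We obtain
$$\begin{aligned}
\Psi_t&\le m_t+\bar h(r_t-\rho)+\psi(\bar h)\\
&\le\mathbb E_t\big[m_{t+1}+h_{t+1}(r_{t+1}-\rho)\big]+\psi(\bar h)\\
&\le\mathbb E_t\big[m_{t+1}+h_{t+1}(r_{t+1}-\rho)+\psi(h_{t+1})\big]=\mathbb E_t[\Psi_{t+1}].
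\end{aligned}$$
The first inequality is (4.2), the second combines (4.9) and (4.10), and the third is Jensen's inequality. The equality holds because $h_{t+1}$ is the minimizer in (4.2).

*Step 2. We bound the mean.* At the horizon, $\Psi_T=G^{\hat y}+\varphi(X_T^{\hat y}-\rho)$ and $X_T^{\hat y}-\rho\le2M$. By Step 1 and (4.6),
$$V(\rho)\le\mathbb E[\Psi_T]\le\mathbb E[G^{\hat y}]+\varphi(2M)\le\mathbb E[G^{\hat y}]+\ell.$$

*Step 3. We bound the running minimum.* Let $z\ge0$ and $B=\{\underline W^{\hat y}\le\rho-z\}$. On $B$, let $\tau$ be the first time with $W_\tau^{\hat y}\le\rho-z$. Outside $B$, put $\tau=T$.

We always have $m_\tau\le M$ and $\varphi(r_\tau-\rho)\le2M$. On $B$ we also have $\varphi(r_\tau-\rho)\le\varphi(-z)$. Optional stopping gives
$$-M\le\Psi_0\le\mathbb E[\Psi_\tau]\le3M+\mathbb P[B]\,\varphi(-z).$$
By (4.6), $\mathbb P[B]\,(e^{z/c-1}-1)\le4M/c$. Since $\mathbb P[B]\le1$, it follows that
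$$\mathbb P[B]\le(1+4M/c)\,e^{1-z/c}=e^{-(z-\ell)/c}.$$
Take $z=\ell+x$. ∎

Because $W_t\le X_t$, the tail bound in (4.4) also holds for the lowest financial value $\min_tX_t$.

## 5. Single-period and risk-neutral formulations.

In this section, we combine the two directions. For $\beta\in(0,1)$, consider the convex problem
$$S^\beta(\sigma)=\max\{\mathbb E[G]:\ \mathrm{AVaR}^\beta[\underline W]\ge\sigma\}. \tag{5.1}$$
Its constraint is a single-period constraint in the sense of [18], applied to one random variable. Put $\ell_\beta=\ell+cD\ln(e/\beta)$.

THEOREM 5.1 (equivalence of the frontiers). *Let Assumption 2.1 hold, and let $\alpha,\beta\in(0,1)$. For every $\rho\in\mathbb R$,*
$$S^\beta(\rho+D)-2\beta MD\ \le\ V(\rho)\ \le\ S^\beta(\rho-\ell_\beta)+\ell. \tag{5.2}$$
*If $y$ is optimal in (5.1) for $\sigma=\rho+D$, then $y^\sigma$ is feasible in (2.5), and its mean is at least the left side of (5.2).*

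*Proof.* Let $y$ be optimal in (5.1) for $\sigma=\rho+D$. By (2.2), $\mathbb P[\underline W^y<\sigma]<\beta$. In particular, $\rho^*\ge W_0^y\ge\sigma$. Proposition 3.2 gives the last statement and the left inequality. If (5.1) is infeasible, that inequality is trivial.

The right inequality is trivial for $\rho>\rho^*$. For $\rho<-MD$, every policy satisfies both constraints. In the remaining case, integration of (4.4) gives
$$\mathbb E\big[(\rho-\ell-x-\underline W^{\hat y})^+\big]\le cD\,e^{-x/(cD)},\qquad x\ge0. \tag{5.3}$$
Take $x=cD\ln(1/\beta)$ and apply (2.3) with $q=\rho-\ell-x$. Then $\mathrm{AVaR}^\beta[\underline W^{\hat y}]\ge\rho-\ell_\beta$. Thus $\hat y$ is feasible in (5.1) for $\sigma=\rho-\ell_\beta$, and its mean is at least $V(\rho)-\ell$. ∎

The choice $\beta=1/M$ gives (1.1) with $\Delta=\ell_{1/M}$.

The shift of the threshold can be converted into a loss in the mean. Suppose that $\rho+\ell_\beta+D\le\rho^*$. Apply the right inequality of (5.2) at this larger threshold, and use the concavity of $V$. The feasible policy $y^\sigma$ of Theorem 5.1 then has mean at least
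$$V(\rho)-\ell-2\beta MD-\frac{2MD}{\rho^*-\rho}\,(\ell_\beta+D).$$
For $\beta=1/M$, the loss is $O_\alpha(D\log M)$ whenever $\rho^*-\rho$ is at least a fixed fraction of $MD$.

The remaining AVaR constraint can be removed as well.

COROLLARY 5.2 (risk-neutral formulation). *Let Assumption 2.1 hold and $\rho\le\rho^*$. Put $\sigma=\rho-\ell-cD\ln(2M(T+1))$, and let $y$ solve the risk-neutral convex program*
$$\max\ \mathbb E\Big[G-2M\sum_{t=0}^T(\sigma-W_t)^+\Big]. \tag{5.4}$$
*Then the stop-loss policy $y^{\sigma-D}$ satisfies $R_0\ge\sigma-2D$ and $\mathbb E[G]\ge V(\rho)-\ell-cD$.*

*Proof.* The bound on $R_0$ follows from Proposition 3.2. On the event $\{\underline W^y<\sigma-D\}$, the penalty in (5.4) is at least $2MD$, which covers any loss from switching. Hence the mean of $y^{\sigma-D}$ is at least the optimal value of (5.4).

If $\rho<-MD$, the penalty vanishes and this value is $V(\rho)$. Otherwise, insert $\hat y$ in (5.4). Its penalty is at most $2M(T+1)(\sigma-\underline W^{\hat y})^+$, whose expectation is at most $cD$ by (5.3). Now use (4.4). ∎

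For the explicit form, let $\mathcal Y$ be a product set, let $X_t=\sum_{s\le t}f_s(y_{s-1},y_s,\xi_s)$, and let $G=X_T$. Equation (2.6) gives $W_t=X_t+v_t(y_t)$, and the functions $v_t$ are computed once for all thresholds. Problem (5.4) has the Bellman equation
$$J_t(y,x)=\mathbb E\Big[\max_{y'}\big\{J_{t+1}(y',x')-2M\big(\sigma-x'-v_{t+1}(y')\big)^+\big\}\Big],$$
where $x'=x+f_{t+1}(y,y',\xi_{t+1})$ and $J_T(y,x)=x$. As in [6], there is one additional scalar state. However, this state is just the accumulated cash flow, and the maximization is separate for each outcome. No risk budget has to be distributed.

The proofs in sections 2–5 apply to other one-step mappings $A_t$ in place of $\mathrm{AVaR}_t^\alpha$ in (2.4). It suffices that $A_t$ is the same in all nodes at time $t$, is monotone, concave, and translation equivariant, and satisfies $A_t[0]=0$ and
$$A_t[Z]\le\mathbb E_t[HZ]\quad\text{whenever }H>0,\ \ \mathbb E_t[H]=1,\ \ \alpha\max H\le\min H. \tag{5.5}$$
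Indeed, the density used in (4.9) is of this kind. Condition (5.5) holds in the following two cases:

- the mixture $(1-\lambda)\mathbb E_t+\lambda\mathrm{AVaR}_t^{\alpha'}$ with $0<\lambda\le1$ and $0<\alpha'<1$, where $\alpha=\max\{1-\lambda,(1-\lambda+\lambda/\alpha')^{-1}\}$;
- the mean minus $\lambda\in(0,1]$ times the lower semideviation, where $\alpha=1/(1+\lambda)$.

## 6. Sharpness.

In this section, we show that the main features of Theorem 5.1 cannot be removed. In the first three examples, the shocks satisfy $\mathbb P[\xi_t=-1]=\alpha/2$ and $\mathbb P[\xi_t=1]=1-\alpha/2$. Thus $\mathrm{AVaR}^\alpha[\xi_t]=0$.

*Example* 6.1 (logarithmic shift of the threshold). There are no decisions, $G=0$, and $X_t=\sum_{s\le t}\xi_s$. Take $D=2$, $M=T\ge2$, and $\beta=1/M$. Then $R_t=W_t=X_t$, so $V(0)=0$.

Put $k=\lfloor\ln M/\ln(2/\alpha)\rfloor$. With probability at least $\beta$, the first $k$ shocks are negative. Hence $\mathrm{AVaR}^\beta[\underline W]\le-k$, and (5.1) is infeasible for every $\sigma>-k$.

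*Example* 6.2 (logarithmic loss in the mean). Let $|y_t|\le4^t$ for $t=1,\dots,T$, and put
$$X_t=\sum_{s=1}^ty_s,\qquad G=-\sum_{t=1}^T|4^{-t}y_t-\xi_t|.$$
Take $D=2$ and $M=4^T$. The policy $y_t=4^t\xi_t$ has $R_t=X_t$ and $G=0$, so $V(0)=0$.

Let $\beta\le\alpha/4$ and $b=\sqrt M/6$, and consider any policy feasible in (5.1) for $\sigma=-b$. By (2.2), the event $\{\xi_t=-1,\ \underline W\ge-b\}$ has probability at least $\alpha/4$. For $t\ge T/2$, on this event,
$$y_t=X_t-X_{t-1}\ge-b-4^t/3\ge-4^t/2.$$
The $t$th term of $G$ is then at most $-1/2$. Consequently,
$$S^\beta(-\sqrt M/6)\le V(0)-\frac{\alpha}{16}\log_4M.$$
Even a polynomial relaxation of the threshold does not remove the logarithmic loss.

*Example* 6.3 (convexity). Let $T=1$, $y_1\in\{-1,1\}$, $X_0=M$, $X_1=My_1$, $G=-My_1$, and $D=1$. All assumptions hold except convexity of $\mathcal Y$. The policy $y_1=\xi_1$ gives $V(0)\ge-(1-\alpha)M$.

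For $\beta\le\alpha/4$, feasibility in (5.1) for $\sigma=-M/2$ forces $\mathbb P[y_1=-1]<\alpha/4$. Hence $S^\beta(-M/2)\le V(0)-\alpha M/2$, and the error is linear in $M$.

*Example* 6.4 (the level $\beta$ cannot be fixed). Let the shocks be symmetric signs, let $y_t\in[0,1]$, and put
$$X_t=\sum_{s=1}^ty_{s-1}\xi_s,\qquad G=\sum_{t<T}y_t.$$
Take $D=2$ and $M=T$. Setting all later decisions to zero shows that $W_t\ge X_t-1$. For the policy $y\equiv1$, Doob's inequality gives $\mathbb E[\max_t|X_t|]\le2\sqrt T$. Hence $S^\beta(-3\sqrt T/\beta)=T$.

We claim that $\limsup_{T\to\infty}V(-4\sqrt T/\beta)/T<1$ for fixed $\beta$. Otherwise, along a subsequence, the rolling policy has $\mathbb E[\sum_{t<T}(1-\hat y_t)]=o(T)$ by Theorem 4.2. Then $\mathbb E[(X_T-\sum_t\xi_t)^2]=o(T)$, so $X_T/\sqrt T$ is asymptotically standard normal. But (4.4) gives $\mathbb P[X_T\le-5\sqrt T/\beta]\to0$, a contradiction.

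## 7. Stationary programs with reversible decisions.

In the previous sections, the trade-off between mean and risk could be large. For example, let the shocks be identically distributed, with
$$\bar\xi=\mathbb E[\xi_1]>0,\qquad \mathrm{AVaR}^\alpha[\xi_1]=-a<0. \tag{7.1}$$
If an exposure $y_0\in[0,1]$ is chosen once, $X_t=y_0\sum_{s\le t}\xi_s$, and $G=X_T$, then $V(\rho)=\bar\xi\min(T,-\rho/a)$ for $\rho\le0$. In this section, we show that the trade-off is bounded in $T$ if the model is stationary and decisions can be reversed.

ASSUMPTION 7.1. *The shocks are independent and identically distributed with finite support. The initial state $y_0$ is given, and $y_1,\dots,y_T$ can be chosen freely in a compact convex set $Y$ that contains $y_0$. The values are*
$$X_t=\sum_{s=1}^tf(y_{s-1},y_s,\xi_s),\qquad G=X_T,$$
*where $f$ is concave and Lipschitz continuous in its first two arguments.*

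We allow two variants. The *process variant* uses (2.4). The *final-value variant* omits the minimum with $X_t$ for $t<T$.

Let $V^*$ be the optimal mean without a risk constraint, and let $u_n(y)$ be the optimal mean of the next $n$ cash flows from state $y$. For any policy, the risk-neutral loss of the decision at time $t$ is
$$\Gamma_t=\max_{y'\in Y}\{f(y_{t-1},y',\xi_t)+u_{T-t}(y')\}-f(y_{t-1},y_t,\xi_t)-u_{T-t}(y_t)\ge0.$$

THEOREM 7.2 (bounded price of the constraint). *Under Assumption 7.1, in either variant, there is a constant $C$ independent of $T$ with the following property. For all $T\ge1$, $0<b\le1$, and $\rho\le\rho^*-b$, every optimal policy of (2.5) satisfies*
$$V^*-V(\rho)=\mathbb E\Big[\sum_{t=1}^T\Gamma_t\Big]\le C\big(1+\ln(1/b)\big). \tag{7.2}$$

In particular, for each $\varepsilon>0$, the expected number of periods with $\Gamma_t>\varepsilon$ is bounded in $T$. This is a statement about the exact solutions of the mean-risk problem.

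*Proof.* The equality in (7.2) follows by telescoping the risk-neutral Bellman equation. It remains to construct a policy with $R_0\ge\rho^*-b$ and a sufficiently large mean. Scale the norm so that $Y$ has diameter at most one. Choose $L>0$ that bounds $|f|$ and its Lipschitz constant in each of the first two arguments. We write $\Delta Z_{s+1}=Z_{s+1}-Z_s$.

*Step 1. We show that the value functions grow linearly up to a bounded error.* For continuous $u$ on $Y$, put
$$(\mathcal Au)(y)=\mathrm{AVaR}^\alpha\Big[\max_{y'\in Y}\{f(y,y',\xi_1)+u(y')\}\Big],$$
and define $\mathcal B$ in the same way with the expectation. Both operators are monotone and commute with the addition of constants. They map continuous functions to $L$-Lipschitz functions.

Apply Schauder's theorem to $u\mapsto\mathcal Au-(\mathcal Au)(y_0)$ on the compact convex set of $L$-Lipschitz functions that vanish at $y_0$. After adding a constant, we obtain $\bar w$ and $\nu$ with $\mathcal A\bar w=\bar w+\nu$ and $-L\le\bar w\le0$. Comparison with $\bar w$ gives $|\mathcal A^n0-n\nu|\le L$. In the same way, $u_n=\mathcal B^n0$ satisfies $|u_n-n\mu|\le L$ for some $\mu$. We have $-L\le\nu\le\mu\le L$.

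By (2.6), $W_t=X_t+w_{T-t}(y_t)$ with $w_0=0$. In the final-value variant, $w_n=\mathcal A^n0$, and we put $\gamma=\nu$. In the process variant, $w_{n+1}=\min(0,\mathcal Aw_n)$, and we put $\gamma=\min(\nu,0)$. Induction then gives $\bar w+n\gamma\le w_n\le\min(0,\mathcal A^n0)$. In both variants,
$$|w_n-n\gamma|\le L,\qquad \rho^*=w_T(y_0),\qquad \delta:=\mu-\gamma\in[0,2L].$$

Let $y^{(0)}$ be a policy that is greedy for the functions $w_n$, and let $y^{(1)}$ be greedy for the functions $u_n$. If $\delta=0$, then $y^{(0)}$ suffices, since its mean is at least $\rho^*\ge T\mu-L\ge V^*-2L$. From now on, let $\delta>0$.

*Step 2. We mix the two policies.* Denote their accumulated cash flows by $X^{(0)}$ and $X^{(1)}$. Put
$$a_t=w_{T-t}(y_t^{(0)}),\qquad W_t^{(0)}=X_t^{(0)}+a_t,\qquad U_t=X_t^{(1)}+u_{T-t}(y_t^{(1)}).$$
Then $\mathrm{AVaR}^\alpha_t[\Delta W^{(0)}_{t+1}]\ge0$, and $U$ is a martingale with $|\Delta U_{t+1}|\le2L$. By Step 1,
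$$a_t-u_{T-t}(y_t^{(1)})=-(T-t)\delta+e_t,\qquad |e_t|\le2L. \tag{7.3}$$

For adapted weights $\theta_t\in[0,1]$, let $y_t=\theta_ty_t^{(1)}+(1-\theta_t)y_t^{(0)}$, and put $\Lambda_t=\sum_{s<t}|\Delta\theta_{s+1}|$. Concavity and Lipschitz continuity of $f$ give
$$X_t\ge\sum_{s<t}\big(\theta_s\Delta X^{(1)}_{s+1}+(1-\theta_s)\Delta X^{(0)}_{s+1}\big)-L\Lambda_t.$$
Define
$$\tilde R_t=\rho^*-b+\sum_{s<t}(1-\theta_s)\Delta W^{(0)}_{s+1}.$$
This process satisfies $\tilde R_t\le\mathrm{AVaR}^\alpha_t[\tilde R_{t+1}]$. Using $a_0=\rho^*$ and (7.3), we find
$$X_t+a_t-\tilde R_t\ge b+\sum_{s<t}\theta_s(\Delta U_{s+1}+\delta+\Delta e_{s+1})-L\Lambda_t.$$
Summation by parts and $\theta_t\le\theta_0+\Lambda_t$ give $\sum_{s<t}\theta_s\Delta e_{s+1}\ge-4L\theta_0-4L\Lambda_t$. Hence
$$X_t+a_t-\tilde R_t\ge b-4L\theta_0+\sum_{s<t}\theta_s(\Delta U_{s+1}+\delta)-5L\Lambda_t. \tag{7.4}$$

Suppose that the right side of (7.4) is always nonnegative. Since $a_T=0$, we get $\tilde R_T\le X_T$. In the process variant, $a_t\le0$ also gives $\tilde R_t\le X_t$ for all $t$. Backward induction then yields $R_0\ge\tilde R_0=\rho^*-b$.

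*Step 3. We choose the weights.* Put
$$\eta=\frac{\delta}{96L^2},\qquad \theta_0=\min\Big(1,\frac{b}{4L+1/\eta}\Big),\qquad \vartheta(x)=\min(1,\theta_0e^{\eta x}).$$
Let $N_t=U_t-U_0+\delta t/2$ and $\theta_t=\vartheta(N_t)$. We have $|\Delta N_{s+1}|\le3L$ and $3L\eta\le1$. Since $\ln\vartheta$ is $\eta$-Lipschitz, $|\vartheta(x)-\theta_s|\le6L\eta\theta_s$ for all $x$ between $N_s$ and $N_{s+1}$. In particular,
$$\Lambda_t\le6L\eta\sum_{s<t}\theta_s.$$
The function $F(x)=\int_{-\infty}^x\vartheta(z)\,dz$ is nonnegative, with $F(0)=\theta_0/\eta$. It satisfies
$$F(N_{s+1})-F(N_s)\le\theta_s\Delta N_{s+1}+18L^2\eta\,\theta_s.$$
Sum this inequality and use $\Delta U_{s+1}+\delta=\Delta N_{s+1}+\delta/2$. The right side of (7.4) is then at least
$$b-\theta_0\Big(4L+\frac1\eta\Big)+\Big(\frac\delta2-48L^2\eta\Big)\sum_{s<t}\theta_s\ \ge\ 0.$$

*Step 4. We bound the loss.* Put $x_0=\eta^{-1}\ln(1/\theta_0)$. If $\theta_t<1$, then $N_t<x_0$. For $t\ge\max(1,4x_0/\delta)$, this implies $U_t-U_0<-\delta t/4$. By Azuma's inequality, that event has probability at most $\exp(-\delta^2t/(128L^2))$. Therefore
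$$\mathbb E\big[\#\{t:\theta_t<1\}\big]\le1+\frac{4x_0}{\delta}+\frac{128L^2}{\delta^2}.$$
The cash flows of $y$ and $y^{(1)}$ agree in period $t$ if $\theta_{t-1}=\theta_t=1$, and otherwise differ by at most $2L$. So the loss in the mean is at most $4L$ times the last bound. This proves (7.2). ∎

The dependence on $b$ is sharp. Take shocks as in (7.1), $Y=[0,1]$, $y_0=0$, and $f(y,y',\xi)=y\xi$. Then $\rho^*=0$, $V^*=(T-1)\bar\xi$, and $W_t=X_t-ay_t$ for $t<T$.

For a policy with $R_0\ge-b$, put $Z_t=X_t-R_t$. Then $Z_0\le b$ and $Z_t\ge ay_t$ for $t<T$. Since $R_t\le\mathbb E_t[R_{t+1}]$,
$$\mathbb E_t[Z_{t+1}]\le Z_t+\bar\xi y_t\le(1+\bar\xi/a)Z_t.$$
Hence $\mathbb E[y_t]\le(b/a)(1+\bar\xi/a)^t$ for $t<T$. The loss $\bar\xi\sum_{t=1}^{T-1}(1-\mathbb E[y_t])$ is thus at least of order $\min(T,\ln(1/b))$ for small $b$. At $b=0$ it equals $(T-1)\bar\xi$.

## 8. Conclusion.

For convex programs with independent shocks of bounded influence, we determined the effect of a time-consistent AVaR constraint up to a logarithmic error of sharp order. The constraint acts as a fixed floor on the risk-adjusted value that can still be secured. The mean-risk problem therefore separates into a risk-averse dynamic program without the mean and a risk-neutral program without a risk budget. The level $\alpha$ affects the approximating problem only through the fallback value and the error constants.

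In stationary models with reversible decisions, any fixed slack in the threshold makes the total price of the constraint bounded. An optimal policy then takes nearly risk-neutral decisions in all but a bounded expected number of periods. A modeler who wants cautious operation in every period will not obtain it from this constraint alone.

The bounds are informative when a single shock has little influence compared with the range of the values. This generally excludes portfolios with multiplicative growth. The constant $c$ grows like $2/(1-\alpha)^2$ as $\alpha\to1$, and we do not claim that this dependence is optimal. In particular, the bounds do not cover calibrations in which $\alpha^T$ is held fixed. Computing the fallback value in high dimension also remains a separate problem.
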